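# A SHORT CONVERGENCE PROOF FOR THE NUMERICAL MAXIMIZATION OF THE $p$-LAPLACIAN ENERGY OF A TWO-PHASE MATERIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casado-Díaz, Conca, and Vásquez-Varas proposed a feasible directions method and an alternating minimization method for a finite-dimensional, relaxed two-phase design problem governed by the $p$-Laplacian. We give a short, self-contained proof of their convergence theorem, covering both methods and every $p\in(1,\infty)$ at once. From any admissible starting point, the energy error after $i$ iterations is at most $C\gamma_p^r i^{1-r}$, where $r=\min\{p,2\}$ and $\gamma_p$ compares the $W^{1,p}_0$ and $H^1_0$ norms on the discrete space. The energy error also controls the flux. For $p\ge2$, our bound replaces the known factor $\gamma_p^4$ by $\gamma_p^2$. Three details of the published statement need correction, and we show by examples that they fail as printed.

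**Key words.** optimal design, two-phase material, $p$-Laplacian operator, Armijo's rule, Bregman distance

**AMS subject classifications.** 49M05, 49J20

## 1. Introduction.

This paper concerns the convergence of two algorithms for the problem

$$
\min\Big\{\mathcal F(\theta,u):\ \theta\in L^\infty(\Omega;[0,1]),\ \int_\Omega\theta\,dx\le\kappa,\ u\in W_0^{1,p}(\Omega)\Big\},\tag{1.1}
$$

where

$$
\mathcal F(\theta,u)=\frac1p\int_\Omega\frac{|\nabla u|^p}{(1+c\theta)^{p-1}}\,dx-\langle f,u\rangle .
$$

Throughout, $\Omega\subset\mathbb R^N$ is bounded and open, $1<p<\infty$, $c,\kappa>0$, and $f\in W^{-1,p'}(\Omega)$. Problem (1.1) is the relaxation of the search for the arrangement of two materials with the largest diffusion energy; see [7], and [11] for $p=2$. The function $\theta$ is the local proportion of the material in limited supply.

The algorithms were introduced by Casado-Díaz, Conca, and Vásquez-Varas [8]. Both take an $H_0^1$ gradient step in $u$ with Armijo's rule [1], in the spirit of the descent methods of [9]. The first then takes a Frank–Wolfe step in $\theta$, and the second minimizes exactly in $\theta$. Their convergence is the main result of [8, Theorem 3.1], and we know of no other proof of it. The general results for two-block minimization in [4], [6], and for cyclic Frank–Wolfe methods in [5], use other updates and Lipschitz continuity assumptions on the derivatives.

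The proof in [8] expands $\mathcal F$ separately in $u$ and in $\theta$, and bounds both step lengths from below, distinguishing $p<2$ from $p\ge2$. It then argues again for the second algorithm, imports a lemma on sequences, and treats the flux through a dual min-max problem.

We keep its outline of descent, convexity, and a recursion for the error, but shorten the argument in three ways.

- One identity for the Taylor remainder of $\mathcal F$ gives convexity, smoothness in both variables, and the flux estimate. No dual problem is needed.
- One lemma bounds the slope of an Armijo step by the decrease it produces. It serves for both variables and every $p$, and no lower bound for a step length is needed.
- Exact minimization in $\theta$ gains at least as much as a Frank–Wolfe step, so the second algorithm needs no separate proof.

These ingredients have precedents. The identity is an instance of the scaled Bregman theorem of Nock, Menon, and Ong [12, Theorem 1]. Inequalities like Lemma 4.1 are classical for the $p$-Laplacian [2], and control of the flux by the energy is familiar in optimal design [3]. Testing the last rejected step is the usual way to analyze backtracking; see [10] for Frank–Wolfe methods with Hölder continuous derivatives. The comparison of Frank–Wolfe gaps at consecutive points appears in [5] and [8]. Our contribution is the way these facts are combined, the better dependence on $\gamma_p$ for $p>2$, and the examples. Everything used is proved below.

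Section 2 recalls the discrete problem. Section 3 states the algorithms and the theorem, and compares it with the statement printed in [8]. Section 4 contains the whole proof. Section 5, which the proof does not use, shows that our corrections to the printed statement are necessary.

## 2. Previous results.

We use the setting of [8]. Write $\|u\|_s=\|\nabla u\|_{L^s(\Omega)^N}$. Let $\Theta\subset L^\infty(\Omega)$ and $\{0\}\ne V\subset H_0^1(\Omega)\cap W_0^{1,p}(\Omega)$ be finite-dimensional spaces, and put

$$
K=\Big\{\theta\in\Theta:\ 0\le\theta\le1\text{ a.e.},\ \int_\Omega\theta\,dx\le\kappa\Big\},\qquad \mathcal F^*=\min_{K\times V}\mathcal F .
$$

The minimum is attained, because $K$ is compact and

$$
\mathcal F(\theta,u)\ge\frac{\|u\|_p^p}{p(1+c)^{p-1}}-\|f\|_{W^{-1,p'}(\Omega)}\|u\|_p\quad\text{on }K\times V.\tag{2.1}
$$

We fix a minimizer $y^*=(\theta^*,u^*)$. With each $y=(\theta,u)\in K\times V$ we associate

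$$
w=1+c\theta,\qquad z=\frac{\nabla u}{w},\qquad \sigma=|z|^{p-2}z .
$$

Indices, stars, and tildes on $y$ carry over to these functions. The field $\sigma$ is the flux (called the flow in [8]). It is the same for all minimizers [7], [8], a fact which also follows from (4.6) below.

## 3. Algorithms and main results.

Fix $a,b\in(0,1)$ and $y_0=(\theta_0,u_0)\in K\times V$. Each algorithm computes $y_{i+1}$ from $y_i=(\theta_i,u_i)$, $i\ge0$.

**Algorithm 1.**

1. Find $v_i\in V$ such that
$$\int_\Omega\nabla v_i\cdot\nabla\phi\,dx=\langle f,\phi\rangle-\int_\Omega\sigma_i\cdot\nabla\phi\,dx\qquad\forall\phi\in V.$$
2. Put $u_{i+1}=u_i+t_iv_i$, where $t_i$ is the largest $t\in\{1,b,b^2,\dots\}$ with
$$\mathcal F(\theta_i,u_i+tv_i)\le\mathcal F(\theta_i,u_i)-at\|v_i\|_2^2 .$$
3. Choose $\vartheta_i\in K$ attaining
$$g_i=\max_{\vartheta\in K}\ \frac c{p'}\int_\Omega\frac{|\nabla u_{i+1}|^p}{w_i^p}(\vartheta-\theta_i)\,dx\ \ge0 .$$
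4. Put $\theta_{i+1}=\theta_i+s_i(\vartheta_i-\theta_i)$, where $s_i$ is the largest $s\in\{1,b,b^2,\dots\}$ with
$$\mathcal F(\theta_i+s(\vartheta_i-\theta_i),u_{i+1})\le\mathcal F(\theta_i,u_{i+1})-asg_i .$$

**Algorithm 2.** Perform steps 1 and 2, and let $\theta_{i+1}$ minimize $\mathcal F(\cdot,u_{i+1})$ over $K$.

*Remark 3.1.* If $g_i=0$, one must choose a maximizer for which step 4 stops; $\vartheta_i=\theta_i$ always works. Formula (3.14) of [8] has $u_i$ where Algorithm 2 has $u_{i+1}$. We follow [8, (3.2)] and the proof in [8], which use $u_{i+1}$.

As in [8], let $\gamma_p$ be a constant such that, on $V$,

$$
\|\phi\|_2\le\gamma_p\|\phi\|_p\quad\text{if }p<2,\qquad\qquad\|\phi\|_p\le\gamma_p\|\phi\|_2\quad\text{if }p\ge2 .
$$

From now on, $C$ denotes positive constants depending only on $a,b,c,p,N,|\Omega|$, $\|f\|_{W^{-1,p'}(\Omega)}$, and $\|u_0\|_p$. In particular, they do not depend on $\Theta$, $V$, or $i$. The expression $(|\xi|+|\eta|)^{s-2}|\xi-\eta|^2$ is understood to be $0$ when $\xi=\eta=0$.

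**THEOREM 3.1.** *In the setting of section 2, let $r=\min\{p,2\}$, so that $r'=\max\{p',2\}$. Both algorithms are well defined for every $y_0\in K\times V$. The errors $e_i=\mathcal F(y_i)-\mathcal F^*$ are nonincreasing and satisfy*

$$
e_i\le C\gamma_p\,(e_i-e_{i+1})^{1/r'}\qquad\forall i\ge0,\tag{3.1}
$$

$$
e_i\le C\gamma_p^r\,i^{1-r}=\begin{cases}C\gamma_p^p\,i^{-(p-1)}&\text{if }1<p<2,\\ C\gamma_p^2\,i^{-1}&\text{if }p\ge2,\end{cases}\qquad\forall i\ge1.\tag{3.2}
$$

*Moreover, $\sigma_i\to\sigma^*$ strongly in $L^{p'}(\Omega)^N$, and for every $i\ge0$,*

$$
\int_\Omega(|\sigma^*|+|\sigma_i|)^{p'-2}|\sigma^*-\sigma_i|^2dx\le Ce_i\le C\gamma_p\,(e_i-e_{i+1})^{1/r'}.\tag{3.3}
$$

*Remark 3.2.* Hölder's inequality gives $\gamma_p\ge|\Omega|^{-|1/2-1/p|}$, so $\gamma_p\le C\gamma_p^2$. Hence Theorem 3.1 contains [8, Theorem 3.1], with smaller powers of $\gamma_p$ for $p\ge2$, once the following three points are corrected there. Section 5 shows that none of the three printed versions holds in general, so we do not prove them.

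1. For $p<2$, the rate in [8, (3.18)] is printed as $i^{-1/(p-1)}$. The rate that follows from [8, (4.16)], and that is used in [8, Corollary 3.1], is $i^{-(p-1)}$.
2. The weight in [8, (3.20)] has the exponent $p-2$. It should be $p'-2$, as in the last inequality of the proof, [8, (4.23)].
3. The factors on the right of [8, (3.20)] are $1+\gamma_p\|u_0\|_p$ for $p<2$ and $1+\gamma_p^2\|u_0\|_p^{p-1}$ for $p\ge2$. If $u_0\ne0$, (3.3) implies the bounds with these factors, since $C$ may depend on $u_0$. If $u_0=0$, the dependence on $\gamma_p$ must be kept, as it is in [8, (4.16)].

## 4. Convergence proof.

For $s\in(1,\infty)$, the first-order Taylor remainder of $|\cdot|^s/s$ at $\xi$, evaluated at $\eta$, is

$$
B_s(\xi,\eta)=\frac{|\eta|^s}{s}+\frac{|\xi|^s}{s'}-|\xi|^{s-2}\xi\cdot\eta .
$$

**LEMMA 4.1.** *On $\mathbb R^N\times\mathbb R^N$, $B_s(\xi,\eta)$ lies between two positive constant multiples of $(|\xi|+|\eta|)^{s-2}|\xi-\eta|^2$.*

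*Proof.* By homogeneity, assume $|\xi|+|\eta|=1$. If $|\xi-\eta|\le1/2$, the segment $[\xi,\eta]$ lies in $\{1/4\le|\zeta|\le1\}$. The Hessian of $|\zeta|^s/s$ has eigenvalues $|\zeta|^{s-2}$ and $(s-1)|\zeta|^{s-2}$, so Taylor's formula gives the claim. On the compact set where $|\xi-\eta|\ge1/2$, both expressions are continuous and positive, the first by strict convexity. ∎

We give pairs the norm $\|(\theta,u)\|=\|\theta\|_{L^\infty(\Omega)}+\|u\|_p$. For $y,\tilde y\in K\times V$, the derivative of $\mathcal F$ and its Taylor remainder are

$$
\mathcal F'(y)(\vartheta,\phi)=\int_\Omega\Big(\sigma\cdot\nabla\phi-\frac c{p'}|z|^p\vartheta\Big)dx-\langle f,\phi\rangle,
$$

$$
D(y,\tilde y)=\mathcal F(\tilde y)-\mathcal F(y)-\mathcal F'(y)(\tilde y-y).
$$

**LEMMA 4.2.** *If $y,\tilde y\in K\times V$ have norm at most $R$, then, with $C_R$ depending also on $R$,*

$$
\frac1C\int_\Omega(|\sigma|+|\tilde\sigma|)^{p'-2}|\sigma-\tilde\sigma|^2dx\le D(y,\tilde y)\le C_R\|\tilde y-y\|^r.\tag{4.1}
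$$

*Proof.* Since $\nabla u=wz$ and $\sigma\cdot z=|z|^p=|\sigma|^{p'}$, the integrand of $D(y,\tilde y)$ is

$$
\frac{\tilde w|\tilde z|^p-w|z|^p}p-\sigma\cdot(\tilde w\tilde z-wz)+\frac{(\tilde w-w)|z|^p}{p'}
=\tilde w\Big(\frac{|\tilde z|^p}p+\frac{|\sigma|^{p'}}{p'}-\sigma\cdot\tilde z\Big).
$$

The last bracket equals both $B_{p'}(\tilde\sigma,\sigma)$ and $B_p(z,\tilde z)$, and $1\le\tilde w\le1+c$. Lemma 4.1 with $s=p'$ gives the lower bound. With $s=p$, using $r\le2$, it gives

$$
D(y,\tilde y)\le C\int_\Omega(|z|+|\tilde z|)^{p-r}|\tilde z-z|^rdx .
$$

The upper bound now follows from Hölder's inequality and $|\tilde z-z|\le|\nabla(\tilde u-u)|+c|\tilde\theta-\theta||\nabla u|$. ∎

Let $S=\{y\in K\times V:\mathcal F(y)\le\mathcal F(y_0)\}$. By (2.1), $\|y\|\le C$ on $S$, and $e_0\le C$.

**LEMMA 4.3.** *Let $y\in S$, $y+d\in K\times V$, and $g=-\mathcal F'(y)d\ge0$. Let $t$ be the largest $\tau\in\{1,b,b^2,\dots\}$ with $\mathcal F(y+\tau d)\le\mathcal F(y)-a\tau g$; it exists if $g>0$ or $d=0$. Then $\delta=\mathcal F(y)-\mathcal F(y+td)$ satisfies*

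$$
atg\le\delta,\qquad g\le C\big(\delta+\|d\|\,\delta^{1/r'}\big).
$$

*Proof.* The test reads $D(y,y+\tau d)\le(1-a)\tau g$. If $g>0$, it is passed for small $\tau$, by (4.1) and $r>1$. The first inequality is the test itself, and it implies the second if $t=1$.

If $t<1$, the step $\tau=t/b$ was rejected. Since $y$ and $y+td$ belong to $S$, we have $\|\tau d\|\le C$. Thus (4.1) gives $(1-a)\tau g\le C\tau^r\|d\|^r$. Multiplying by $g^{r-1}/\tau$, we obtain

$$
g^r\le C\|d\|^r(\tau g)^{r-1}\le C\|d\|^r\delta^{r-1}.\qquad∎
$$

*Proof of Theorem 3.1.* Steps 2 and 4 are the line searches of Lemma 4.3 for

$$
y=y_i,\ \ d=(0,v_i),\ \ g=\|v_i\|_2^2,\qquad\text{and}\qquad y=(\theta_i,u_{i+1}),\ \ d=(\vartheta_i-\theta_i,0),\ \ g=g_i .
$$

In Algorithm 2, the exact minimization lowers $\mathcal F$ at least as much as steps 3 and 4 would from the same point. So, by induction, both algorithms are well defined and stay in $S$, and in both of them $e_i-e_{i+1}$ bounds the decrease $\delta$ of each of these two searches.

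Put $\rho=(e_i-e_{i+1})^{1/r'}$. Since $e_0\le C$ and $r'\ge2$, we have $\rho\le C$ and $e_i-e_{i+1}\le C\rho^2$. Lemma 4.3 therefore gives

$$
t_i\|v_i\|_2^2\le C\rho^2,\qquad\|v_i\|_2^2\le C(\rho^2+\|v_i\|_p\,\rho),\qquad g_i\le C\rho.\tag{4.2}
$$

Choose $\lambda,\Lambda\ge1$ such that $\|\cdot\|_p\le\lambda\|\cdot\|_2$ and $\|\cdot\|_2\le\Lambda\|\cdot\|_p$ on $V$, with $\lambda\Lambda\le C\gamma_p$. This is possible because one inequality defines $\gamma_p$, the other is Hölder's, and $\gamma_p\ge1/C$. From (4.2) and $t_i\le1$,

$$
\|v_i\|_2\le C\lambda\rho,\qquad\|u_{i+1}-u_i\|_p\le\lambda t_i\|v_i\|_2\le C\lambda\rho.\tag{4.3}
$$

Next, $D(y_i,y^*)\ge0$ and the definition of $v_i$ yield

$$
e_i\le\mathcal F'(y_i)(y_i-y^*)=\int_\Omega\nabla v_i\cdot\nabla(u^*-u_i)\,dx+\frac c{p'}\int_\Omega\frac{|\nabla u_i|^p}{w_i^p}(\theta^*-\theta_i)\,dx.\tag{4.4}
$$

The first term is at most $C\Lambda\|v_i\|_2$, because $S$ is bounded. The second would be at most $g_i$ if $u_i$ were replaced by $u_{i+1}$. By the mean value theorem and Hölder's inequality, this replacement changes it by at most $C\|u_{i+1}-u_i\|_p$. Hence

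$$
e_i\le C\Lambda\|v_i\|_2+g_i+C\|u_{i+1}-u_i\|_p\le C\lambda\Lambda\rho\le C\gamma_p\rho,\tag{4.5}
$$

which is (3.1).

To get (3.2), let $M=C\gamma_p$ be the factor in (3.1), and assume $e_i>0$. For $j<i$, the convexity of $\tau\mapsto\tau^{1-r'}$ gives

$$
e_{j+1}^{1-r'}-e_j^{1-r'}\ge(r'-1)\,e_j^{-r'}(e_j-e_{j+1})\ge M^{-r'}.
$$

Summing, $e_i^{1-r'}\ge iM^{-r'}$, that is, $e_i\le M^ri^{1-r}$.

Finally, $y^*$ minimizes $\mathcal F$ on the convex set $K\times V$, so $\mathcal F'(y^*)(y-y^*)\ge0$ there. This means that

$$
D(y^*,y)\le\mathcal F(y)-\mathcal F^*\qquad\forall y\in K\times V.\tag{4.6}
$$

With $y=y_i$, (4.1) and (3.1) give (3.3). Set $m=|\sigma^*|+|\sigma_i|$, which is bounded in $L^{p'}(\Omega)$. By the Cauchy–Schwarz inequality and (3.3),

$$
\int_\Omega|\sigma^*-\sigma_i|^{p'}dx\le\int_\Omega m^{p'-1}|\sigma^*-\sigma_i|\,dx\le\Big(Ce_i\int_\Omega m^{p'}dx\Big)^{1/2}\to0.\qquad∎
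$$

## 5. Examples.

We justify the three corrections in Remark 3.2. The constant in [8, Theorem 3.1], like ours, is independent of $\Theta$ and $V$. Since $1/(p-1)>1$ for $p<2$, the next result rules out the printed rate for both algorithms. It also shows that, for $p\ge2$, the exponent of $i$ in (3.2) is optimal among such uniform bounds.

**PROPOSITION 5.1.** *For all $p,N,a,b,c$, there exist $\Omega,\kappa,f,V,\theta_0,u_0$ with the following property. For every large $i$, there is a two-dimensional space $\Theta\ni\theta_0$ for which both algorithms give $e_i\ge ac^2/(64\,i)$.*

*Proof.* Let $\Omega$ contain disjoint balls $A_1,A_2,A_3$ of measure one. Put $\phi_k=\operatorname{dist}(\cdot,\mathbb R^N\setminus A_k)$, so that $|\nabla\phi_k|=\chi_{A_k}$. Choose $f\in L^\infty(\Omega)$ with $\langle f,\phi_1\rangle=\langle f,\phi_2\rangle=1$ and $\langle f,\phi_3\rangle=0$. Take

$$
\kappa=2,\quad V=\operatorname{span}\{\phi_1,\phi_2\},\quad u_0=(1+c)\phi_1+\phi_2,\quad\theta_0=\chi_{A_1}+\chi_{A_3}.
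$$

For $0<\varepsilon<1/2$, let $\Theta$ be spanned by $\theta_0$ and $\psi=\chi_{A_2}+(1-2\varepsilon)\chi_{A_3}$. Then $\theta=m_1\theta_0+m_2\psi$ belongs to $K$ exactly when $m_1,m_2\in[0,1]$ and $m_1+(1-\varepsilon)m_2\le1$. For $u=\xi_1\phi_1+\xi_2\phi_2$ and $\omega_k=1+cm_k$,

$$
\mathcal F(\theta,u)=\sum_{k=1}^2\omega_kB_p(1,\xi_k/\omega_k)-\frac{2+c(m_1+m_2)}{p'} .
$$

The minimum is attained at $(m_1,m_2)=(\varepsilon,1)$, $\xi_k=\omega_k$. Hence $e_0=c\varepsilon/p'$, and the volume constraint gives

$$
\mathcal F(\theta,u)-\mathcal F^*\ge\sum_{k=1}^2B_p(1,\xi_k/\omega_k)+e_0(1-m_2).
$$

If the left-hand side is at most $e_0/2$, then $m_2\ge1/2$ and $\xi_k/\omega_k=1+o(1)$ as $\varepsilon\to0$. Thus, for small $\varepsilon$,

$$
\mathcal F(\theta,u)-\mathcal F^*\le\frac{c\varepsilon}{2p'}\quad\Longrightarrow\quad\xi_2-1\ge\frac c4\ \ \text{ and }\ \ \xi_2-\frac{\xi_1}{1+c}\ge\frac c4.\tag{5.1}
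$$

On the other hand, step 2 and the Cauchy–Schwarz inequality give

$$
\|u_i-u_0\|_2^2\le i\sum_{j<i}t_j\|v_j\|_2^2\le ie_0/a.\tag{5.2}
$$

Given a large $i$, choose $\varepsilon$ so that $e_0=ac^2/(32\,i)$. Then $u_i$ has $|\xi_2-1|\le\|u_i-u_0\|_2<c/4$, and (5.1) forces $e_i>e_0/2$. ∎

*Remark 5.2 (the weight).* Let $J_i$ be the integral in (3.3) with $p-2$ in place of $p'-2$. If $p>2$, take $\Theta=\{0\}$ and $V=\mathbb R\phi$ with $|\nabla\phi|\notin L^{p(p-1)}(\Omega)$. Then $J_i=\infty$ whenever $u_i\ne u^*$.

If $p<2$, replace $V$ in the preceding proof by $\operatorname{span}\{u_0,\phi_2+\eta\phi_3\}$, where $\eta^p=\delta\varepsilon$ and $\delta>0$ is small and fixed. We may take $\gamma_p=1$. The elements of $V$ are now $\xi_1\phi_1+\xi_2\phi_2+\zeta\eta\phi_3$, with $\zeta=\xi_2-\xi_1/(1+c)$, and $\mathcal F$ gains a term between $0$ and $|\zeta\eta|^p/p$.

Compare with the former minimizer, for which $|\zeta|\le1+c$. For small $\delta$, the coefficients of a new minimizer satisfy the hypothesis of (5.1) in the former problem, so $\zeta^*\ge c/4$. By (5.2), for small $\delta$, we also have $|\zeta_i|\le c/(8+8c)$ whenever $i\le\delta/\varepsilon$. For these $i$, on $A_3$,

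$$
|z^*|\ge\frac{c\eta}{4+4c},\qquad|z_i|\le\frac{|z^*|}2,
$$

and so $J_i\ge\eta^{p(p-1)}/C=(\delta\varepsilon)^{p-1}/C$. But $e_0\le c\varepsilon/p'$, so some $i$ with $1\le i\le\delta/\varepsilon$ has $e_i-e_{i+1}=O(\varepsilon^2)$. Since $\varepsilon^{2/p'}=o(\varepsilon^{p-1})$, the bound $J_i\le C(e_i-e_{i+1})^{1/p'}$ fails as $\varepsilon\to0$.

*Remark 5.3 (the case $u_0=0$).* Take $u_0=0$ and $\Theta=\{0\}$. For $i=0$, the integral in (3.3) equals $\int_\Omega|\sigma^*|^{p'}dx=-p'\mathcal F^*$, while $e_0-e_1\le t_0\|v_0\|_2^2$ by convexity.

- If $p<2$, let $V=\mathbb R\phi_n$, where $\phi_n\in C_c^\infty(\Omega)$ converges in $W_0^{1,p}(\Omega)$ to some $\phi\notin H_0^1(\Omega)$ with $\langle f,\phi\rangle\ne0$. Then $\|v_0\|_2=|\langle f,\phi_n\rangle|/\|\phi_n\|_2\to0$.
- If $p>2$, let $f=-\Delta\phi$ with $\phi\in H_0^1(\Omega)\setminus W_0^{1,p}(\Omega)$, and let $V$ run through increasing spaces whose union is dense in $W_0^{1,p}(\Omega)$. Then $v_0\to\phi$ in $H_0^1(\Omega)$, so $\|v_0\|_p\to\infty$. As $t_0\|v_0\|_p=\|u_1\|_p\le C$, we get $t_0\to0$.

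In both cases $e_0-e_1\to0$ while $\mathcal F^*$ stays away from zero. For $p\ne2$, the last factor in (3.3) therefore cannot be made independent of $\gamma_p$.
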